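\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\V}{\mathcal V}
\newcommand{\Sc}{\mathcal S}
\newcommand{\tg}{\tilde\gamma}
\newcommand{\err}{\mathrm{err}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\ce}{\mathrm{ce}}
\newcommand{\bce}{\mathrm{bce}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Classification versus Feature Learning in Normalized Spaces:\\ Sharp Laws for the Scale Factor under Arbitrary Label Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
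\maketitle

\begin{abstract}
Classifiers with unit-norm features are trained by cross-entropy (CE) or binary cross-entropy (BCE) after multiplying cosines by a scale factor $\gamma$. When the classes are balanced and each input determines its label, the optimum is neural collapse for every $\gamma$. We drop these assumptions and determine how $\gamma$ governs the optimum. For every distribution on $K$ classes, the optimum of either loss is within $O(\log K/\gamma)$ of the Bayes error. In any feature dimension $d$, every local minimizer obeys the same bound up to $O((1+\gamma)/d)$. The rate is sharp: the worst-case excess error of the optimum has order $\min\{1,\log(\e+K/\gamma^2)/\gamma\}$ for $\gamma\le\sqrt K$, and is $K^{-1/2}\e^{-\Theta(\gamma/\sqrt K)}$ afterwards. Classification and feature learning can be incompatible: we construct distributions on which, at every $\gamma$, the optimum either has excess error at least $\varepsilon$ or has between-class feature variance $O(\varepsilon^2)$. For balanced classes with a small Bayes error $\eta$, both tasks succeed in a window of scales, which we locate to leading order. It starts at $\log(K\eta)$, below which classes can merge exactly. It ends at $\log(K/\eta)$ for CE and at $\log(K/\eta^2)$ for BCE. Thus the need for a moderate scale, and the greater tolerance of BCE for large scales, persist with unlimited data and training.
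\end{abstract}

\section{Introduction}

A network trained on the unit sphere usually has two jobs. It must predict labels, and it must supply features whose cosine similarities are useful for verification or retrieval. Both jobs are entrusted to one loss, either cross-entropy (CE) or binary cross-entropy (BCE), applied to cosines multiplied by a scale factor $\gamma$ \citep{normface,cosface,sphereface2}. The value of $\gamma$ has a large effect on the outcome.

\citet{li2026a} showed that it affects the two jobs differently. In their experiments, a small $\gamma$ gives compact features and poor accuracy, while a large $\gamma$ gives high accuracy and poor features. BCE withstands a large $\gamma$ better than CE. They explain these effects through the speed of training and its sensitivity to perturbations. The minimizers cannot explain them in their model: for every $\gamma$, both losses are minimized by neural collapse (NC), which is perfect for both jobs.

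That conclusion about minimizers depends on each input determining its label. It does not cover a population with overlapping classes or noisy labels, or a training set with soft targets. There, bounded scores generally cannot match the conditional label distribution, and the loss must compromise. Three basic questions arise. How large must $\gamma$ be for the minimizer to classify well? Does some $\gamma$ serve both jobs? Is BCE better than CE once training has converged?

We answer these questions for unconstrained features. Our contributions are the following.
\begin{itemize}
\item \textbf{A minimax law for classification.} For every distribution, including long-tailed ones, the optimum has excess error at most $\sqrt2(1+H(Y))/\gamma$, where $H(Y)\le\log K$ is the label entropy. The bound extends to all local minimizers in all dimensions (Theorem~\ref{thm:universal}). We then determine the worst-case excess error over the whole range of $\gamma$. Its decay is only polynomial until $\gamma$ reaches $\sqrt K$ (Theorem~\ref{thm:minimax}).
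\item \textbf{An impossibility theorem.} There are distributions on which some model performs both jobs well, yet no choice of $\gamma$ makes the optimum of CE or BCE do so (Theorem~\ref{thm:conflict}).
\item \textbf{The window in which both jobs succeed.} For a small Bayes error $\eta$, we identify the scale below which classes can merge and the scale above which features can disperse (Theorems~\ref{thm:lower} and~\ref{thm:upper}). When $\eta=K^{-\alpha}$ with $0<\alpha<1$, the window has asymptotic length $2\log(1/\eta)$ for CE and $3\log(1/\eta)$ for BCE (Corollary~\ref{cor:window}).
\end{itemize}

We use the losses and feature metrics of \citet{li2026a}. Their theorems on minima concern $\eta=0$, for which the window is the whole half-line. They list imbalanced classes and dimensions $d<K$ as open directions, and Theorem~\ref{thm:universal} covers classification in both.

\section{Related Works}

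\textbf{Minima of loss functions.}\quad
NC was discovered by \citet{papyan}. On the sphere it was proved for CE by \citet{lu} and \citet{yaras}, and for BCE by \citet{li2026a}. Other work treats many classes \citep{jiang,alcala} and reweighted losses on imbalanced data \citep{li2026b}. All of these results assume one label per input. With norm penalties in place of normalization, \citet{guo} analyze uniform label smoothing, and \citet{zhao} analyze sparse soft labels as the penalty vanishes. We keep the scale finite and allow every conditional label distribution.

\textbf{Scale factor and temperature.}\quad
\citet{normface} noted that a bounded scale puts a floor under the CE loss. \citet{cosface} computed the scale at which collapsed features reach a prescribed confidence $1-\eta$, which is essentially $\log(K/\eta)$. Theorem~\ref{thm:upper} shows that this number is also, to leading order, the \emph{largest} scale at which CE guarantees compact features. Experiments show that temperature changes class separation \citep{kornblith} and that small logits produce solutions of low rank \citep{masarczyk}.

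\textbf{Consistency of surrogate losses.}\quad
CE and BCE are Bayes consistent when the scores are unrestricted \citep{zhang,tewari}. \citet{mao} give bounds for restricted classes in terms of minimizability gaps, which measure how far the class is from being optimal at all inputs simultaneously. For normalized models the approximation error in the loss can remain constant until $\gamma$ has order $\sqrt K$ (Remark~\ref{rem:kl}). A guarantee at $\gamma$ of order $\log K$ therefore needs a different argument.

\textbf{Tools.}\quad
We build on three known ideas. Inner products of unit vectors form the max-norm ball \citep{srebro}. Optimality for a norm-constrained log loss makes the residual nearly uncorrelated with all tests of bounded norm \citep{dudik}, and such a condition can certify good decisions \citep{gopalan}. Random tangent directions compare low-rank local optima with a semidefinite relaxation \citep{mei}.

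\section{Preliminaries}

Let $(X,Y)$ be a random pair in $\mathcal X\times[K]$, where $K\ge4$ and every class has positive probability. Write $p_j(x)=\Pr(Y=j\mid X=x)$, and let $y^\star(x)$ be a most likely label. The \emph{Bayes error} is $\Pr(Y\ne y^\star(X))$. A finite training set with hard or soft labels is a special case. The distribution is \emph{balanced} if $Y$ is uniform. Logarithms are natural, $e_j$ is a standard basis vector, and $c,C$ are positive absolute constants.

\subsection{Normalized CE and BCE}
A \emph{model} in dimension $d$ consists of a matrix $W\in\R^{K\times d}$ with unit rows $w_j$, a measurable feature map $h:\mathcal X\to\mathbb S^{d-1}$, and biases $b\in\R^K$. Its decision scores are $z(x)=\gamma Wh(x)-b$. For $\mu\in\{\ce,\bce\}$, its loss is
\begin{gather*}
f_\mu=\E\,\ell_\mu(z(X),Y),\qquad \ell_\mu(z,y)=\Psi_\mu(z)-z_y,\\
\Psi_\ce(z)=\log\sum_j\e^{z_j},\qquad \Psi_\bce(z)=\sum_j\log(1+\e^{z_j}).
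\end{gather*}
Let $f_\mu^\star$ be the infimum over all models in all dimensions, at the given $\gamma$. The \emph{gap} of a model is $\Delta=f_\mu-f_\mu^\star$, and the model is \emph{optimal} if $\Delta=0$. In any dimension $d>K$, the global minimizers are exactly the optimal models (Appendix~\ref{sec:basics}).

A model has \emph{optimal biases} if $b$ minimizes the loss for the given $W$ and $h$. It is a \emph{local minimizer} if no sufficiently close model of the same dimension has smaller loss, where feature maps are compared in the supremum norm. The loss is convex in $b$, so local minimizers have optimal biases.

\subsection{Measuring Classification and Feature Learning}
The prediction $\hat y(x)$ is the first index maximizing $z_j(x)$. Its error and excess error are
\[
\err=\Pr(\hat y(X)\ne Y),\qquad \exc=\err-\Pr(y^\star(X)\ne Y).
\]
For a balanced distribution, let $\bar h_k=\E[h(X)\mid Y=k]$ and $\bar h=\E h(X)$. The compactness and separability of \citet{li2026a} are
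\[
\mathcal E_{\rm com}=\frac12+\frac1{2K}\sum_k\|\bar h_k\|^2,\qquad
\mathcal E_{\rm sep}=\frac12-\frac1{2K(K-1)}\sum_{j\ne k}\ip{\bar h_j}{\bar h_k}.
\]
We combine them into the between-class variance
\[
\V=\frac1K\sum_k\|\bar h_k-\bar h\|^2=2\Big(1-\frac1K\Big)\big(\mathcal E_{\rm com}+\mathcal E_{\rm sep}-1\big)\in[0,1].
\]
It equals $1$ exactly when both metrics take their NC values, and $0$ exactly when all class means coincide.

\section{Main Theoretical Results}

Every result below holds for both losses. We first consider arbitrary distributions, and then balanced distributions with a small Bayes error.

\subsection{Classification at a Given Scale}

\begin{theorem}\label{thm:universal}
Let the distribution and $\gamma>0$ be arbitrary.

(1) Every model with optimal biases satisfies
\[
\exc\le\sqrt2\,\Big(\frac{1+H(Y)}{\gamma}+\max\Big\{4\sqrt\Delta,\frac{2\Delta}\gamma\Big\}\Big).
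\]

(2) In every dimension $d\ge2$, every local minimizer satisfies
\[
\exc\le\sqrt2\,\Big(\frac{1+H(Y)}{\gamma}+\frac{2(\gamma+1)}{d-1}\Big).
\]
\end{theorem}
\begin{proof}
At a minimizer the residual is nearly uncorrelated with every cosine score, and decision rules are such scores. See Appendix~\ref{sec:pf1}.
\end{proof}

With $\gamma=\sqrt{d\log K}$, every local minimizer is within $O(\sqrt{\log K/d})$ of the Bayes error. So a dimension logarithmic in $K$ suffices for any fixed accuracy, whatever the class proportions and the label noise. The next theorem gives the exact dependence on $\gamma$.

\begin{theorem}\label{thm:minimax}
Let $K\ge16$ be even. Let $\mathcal R_\mu(K,\gamma)$ be the supremum of $\exc$ over all distributions on $K$ classes and all their optimal models. If $0<\gamma\le\sqrt K$, then
\[
c\min\Big\{1,\frac{\log(\e+K/\gamma^2)}\gamma\Big\}\le\mathcal R_\mu(K,\gamma)\le C\min\Big\{1,\frac{\log(\e+K/\gamma^2)}\gamma\Big\}.
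\]
If $\gamma\ge\sqrt K$, then
\[
\frac c{\sqrt K}\,\e^{-8\gamma/\sqrt K}\le\mathcal R_\mu(K,\gamma)\le\frac C{\sqrt K}\,\e^{-\gamma/(4\sqrt K)}.
\]
For each $(K,\gamma)$ there is a balanced distribution on which the lower bound holds for every optimal model, and for every classifier that sees only its features.
\end{theorem}
\begin{proof}
The upper bounds refine Theorem~\ref{thm:universal}. For the lower bounds, a diffuse set of unlikely labels uses up the norm of the feature, and the two likeliest labels merge. See Appendix~\ref{sec:pf2}.
\end{proof}

The failure in the lower bound is a loss of information in the features. Retraining the classifier afterwards cannot repair it.

\subsection{Incompatibility of Classification and Feature Learning}

Theorem~\ref{thm:minimax} says that accurate classification may need a large scale. That scale can destroy the features.

\begin{theorem}\label{thm:conflict}
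Let $m\ge1$ be an integer and let $K\ge480m^2$ be even. There is a balanced distribution on $K$ classes such that, for every $\gamma>0$:

(1) some model has $\exc=0$ and $\V>0.9$;

(2) every optimal model has $\exc\ge\dfrac1{320\sqrt m}$ or $\V\le\dfrac{17}m$.
\end{theorem}
\begin{proof}
The optimum separates the two likeliest labels only after it has spent almost all of the feature norm on the unlikely ones. See Appendix~\ref{sec:pf2}.
\end{proof}

The distribution does not depend on $\gamma$ or on the loss, so tuning them does not avoid the conflict. By part (1), the conflict comes from the losses and not from the geometry of the sphere.

\subsection{The Window of Scales for CE and BCE}

The distribution in Theorem~\ref{thm:conflict} has Bayes error about $1/2$. For less ambiguous data a compromise exists. For $0<\eta\le1/2$, let $\mathcal P(K,\eta)$ be the set of balanced distributions with Bayes error at most $\eta$. Put
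\[
\tg=\frac{K\gamma}{K-1},\qquad \gamma_\ce=\log\frac K\eta,\qquad \gamma_\bce=\log\frac K{\eta^2}.
\]

\begin{theorem}\label{thm:lower}
(1) On every distribution in $\mathcal P(K,\eta)$, every model satisfies
\[
\err\le C\Big(\eta+\frac\Delta\gamma\Big)(1+\gamma)\Big(1+\frac K{\e^\gamma-1}\Big).
\]

(2) Let $K=BN$ with integers $B,N\ge2$. There is a distribution in $\mathcal P(K,\eta)$ with the following property. If
\begin{equation}\label{eq:merge}
(B-1)\big(\e^{\gamma N/(N-1)}-1\big)<K\eta,
\end{equation}
then every optimal model merges the classes in groups of $B$: the classes in a group share one classifier vector and one feature vector. Such a model has $\err\ge1-1/B$ and $\V=1$.
\end{theorem}
\begin{proof}
Part (1) is a stability estimate for NC. Part (2) uses label noise confined to groups. See Appendix~\ref{sec:pf3}.
\end{proof}

\begin{theorem}\label{thm:upper}
(1) On every distribution in $\mathcal P(K,\eta)$, every model with $\Delta\le\eta\min\{\tg,\gamma_\mu\}$ satisfies
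\[
\sqrt\V\ge\Big(1-C\eta-C\frac{\log\gamma_\mu}{\gamma_\mu}\Big)\min\Big\{1,\frac{\gamma_\mu}{\tg}\Big\}.
\]

(2) There is a distribution in $\mathcal P(K,\eta)$ on which, for every $\gamma>0$, every optimal model has
\[
\exc=0\qquad\text{and}\qquad\sqrt\V\le\frac{\gamma_\mu}{\tg}+\frac1{K-1}.
\]
\end{theorem}
\begin{proof}
The score margin that produces confidence $1-\eta$ is about $\gamma_\mu$. The loss demands this margin and need not reward a larger one. See Appendix~\ref{sec:pf3}.
\end{proof}

\begin{corollary}\label{cor:window}
(1) Fix $0<\alpha<1$ and $\beta>0$. Let $\eta=K^{-\alpha}$ and $\gamma=\beta\log K$, and let $K\to\infty$ through powers of two. Take suprema and infima over $\mathcal P(K,\eta)$ and over optimal models. Then
\[
\sup\err\to\begin{cases}1,&\beta<1-\alpha,\\0,&\beta>1-\alpha,\end{cases}
\qquad
\inf\V\to\begin{cases}\min\{1,(1+\alpha)/\beta\}^2&\text{for CE},\\ \min\{1,(1+2\alpha)/\beta\}^2&\text{for BCE}.\end{cases}
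\]

(2) For any $K$ and $\eta$, choose $\tg=(1+\sqrt\eta)\gamma_\mu$. On every distribution in $\mathcal P(K,\eta)$, every optimal model then has
\[
\exc\le4\sqrt\eta\qquad\text{and}\qquad\V\ge1-C\Big(\sqrt\eta+\frac{\log\gamma_\mu}{\gamma_\mu}\Big).
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{sec:pf3}.
\end{proof}

\begin{table}[h]
\centering
\caption{Worst-case behavior of optimal models in the limit of Corollary~\ref{cor:window}(1). Endpoints are given to leading order.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
Scale & Error (both losses) & $\V$ for CE & $\V$ for BCE\\
\midrule
$\gamma<\log(K\eta)$ & $1$ & $1$ & $1$\\
$\log(K\eta)<\gamma<\log(K/\eta)$ & $0$ & $1$ & $1$\\
$\log(K/\eta)<\gamma<\log(K/\eta^2)$ & $0$ & $(\gamma_\ce/\gamma)^2$ & $1$\\
$\log(K/\eta^2)<\gamma$ & $0$ & $(\gamma_\ce/\gamma)^2$ & $(\gamma_\bce/\gamma)^2$\\
\bottomrule
\end{tabular}
\end{table}

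Table~\ref{tab} summarizes the four regimes. Three consequences follow.
\begin{itemize}
\item[(1)] \textbf{Perfect feature metrics do not imply good classification.} Below the window, vanishing label noise can drive the error to one while $\mathcal E_{\rm com}$ and $\mathcal E_{\rm sep}$ keep their NC values exactly.
\item[(2)] \textbf{Bayes-optimal classification does not imply good features.} Above the window, the guaranteed between-class variance decays like $\gamma^{-2}$.
\item[(3)] \textbf{BCE tolerates larger scales than CE.} Its window is longer by a factor $3/2$. Where both windows apply, the two losses have the same limiting guarantees.
\end{itemize}

\section{Discussion, Limitation, and Future Work}

\textbf{Networks and finite samples.}\quad
Our theorems concern the loss on a given distribution. They apply to a particular network through its gap $\Delta$. They do not describe training dynamics or generalization from a sample, and we report no experiments. The lower bounds are worst-case statements, so a particular dataset may have a wider window.

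\textbf{Relation to reported experiments.}\quad
At $\gamma=0.5$, \citet{li2026a} report CIFAR10 training accuracies of exactly $70\%$ for CE and $60\%$ for BCE, using ResNet18 and AdamW. Both feature metrics are at their NC values to the reported precision. This resembles the merging in Theorem~\ref{thm:lower}(2). Their training labels are deterministic, however, so the theorem does not apply directly. It would be useful to know whether a limited ability to fit the data acts like label noise.

\textbf{Low dimension.}\quad
Our lower bounds are for optimal models, and hence for global minimizers when $d>K$. We have not shown that the dependence on $d$ in Theorem~\ref{thm:universal}(2) is sharp.

\section{Conclusions}

Once labels are uncertain, the scale factor determines the quality of the optimum itself. We found the worst-case classification error of normalized CE and BCE at every scale, and showed that on some distributions no scale gives both accurate classification and compact features. When the Bayes error is small, both are guaranteed in an explicit window, and BCE has the wider one.

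\appendix
\section{Proof of Theorems}

\subsection{Basics}\label{sec:basics}

We drop the index $\mu$ when an argument covers both losses. We write $f(z)$ for the loss of any score function $z$.

Let $\Sc$ be the set of measurable maps $s:\mathcal X\to\R^K$ of the form $s_j(x)=\ip{w_j}{h(x)}$, where the vectors have norm \emph{at most} one in some finite-dimensional space. We use three facts.
\begin{itemize}
\item $\Sc$ is convex. To form $\tau s+(1-\tau)s'$, take direct sums of the vectors with weights $\sqrt\tau$ and $\sqrt{1-\tau}$.
\item $\Sc$ contains every measurable $v$ with $\|v(x)\|\le1$ for all $x$. Take $w_j=e_j$ and $h=v$.
\item Every $s\in\Sc$ is realized by unit vectors in any dimension $d>K$. First make each $w_j$ a unit vector using a new coordinate on which $h$ vanishes. Then project $h(x)$ onto the span of the $w_j$, and restore its norm using one more orthogonal direction.
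\end{itemize}
Consequently $f^\star=\inf\{f(\gamma s-b):s\in\Sc,\ b\in\R^K\}$, and this is also the infimum in each dimension $d>K$.

For a given model, put
\[
s=Wh,\qquad q=\nabla\Psi(z),\qquad r=p-q,\qquad \Lambda=\sup_{s'\in\Sc}\E\ip r{s'},\qquad \delta=\Lambda-\E\ip rs\ge0.
\]
Thus $q$ is the softmax or the coordinatewise sigmoid of $z$. In both cases $q$ is positive, $q_i-q_j$ has the sign of $z_i-z_j$, and
\begin{equation}\label{eq:ratio}
z_i\ge z_j\quad\Longrightarrow\quad \log\frac{q_i}{q_j}\le z_i-z_j\le\log\frac{q_i}{(1-q_i)\,q_j}.
\end{equation}
If the biases are optimal, then differentiating in $b$ gives
\begin{equation}\label{eq:bias}
\E r=0,\qquad\text{and hence}\qquad \E\sum_jq_j=1,\qquad\E\|r\|_1\le2.
\end{equation}
Finally, convexity of $\Psi$ gives, for every bounded score function $z'$,
\begin{equation}\label{eq:convex}
f(z')\ge f(z)-\E\ip r{z'-z}.
\end{equation}

\begin{lemma}\label{lem:delta}
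A model with optimal biases has $\delta\le\max\{4\sqrt\Delta,2\Delta/\gamma\}$. In particular, an optimal model has $\delta=0$. A local minimizer in dimension $d\ge2$ has $\delta\le2(\gamma+1)/(d-1)$.
\end{lemma}
\begin{proof}
The increment $\Psi(z+u)-\Psi(z)$ equals $\log\sum_jq_j\e^{u_j}$ for CE and $\sum_j\log(1+q_j(\e^{u_j}-1))$ for BCE. Both are at most $\sum_jq_j(\e^{u_j}-1)$.

Take $s'\in\Sc$ and $0\le a\le\min\{1,2\gamma\}$, and set $u=a(s'-s)/2$. By convexity of $\Sc$, we have $f(z+u)\ge f^\star$. Since $|u_j|\le a\le1$, we have $\e^{u_j}-1-u_j\le a^2$. With \eqref{eq:bias}, this gives $f(z+u)\le f(z)-\E\ip ru+a^2$. Taking the supremum over $s'$ yields
\[
\Delta\ge a\delta/2-a^2.
\]
Note that $\delta\le4$ by \eqref{eq:bias}. If $\delta\le8\gamma$, the choice $a=\delta/4$ gives $\Delta\ge\delta^2/16$. Otherwise $a=2\gamma$ gives $\Delta\ge\gamma\delta/2$.

For local minimizers we use random tangent directions, as in \citet{mei}. Write $s'_j=\ip{w'_j}{h'}$ with unit vectors in $\R^{K+1}$. Let $\Xi\in\R^{d\times(K+1)}$ have independent standard Gaussian entries, and put
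\[
u_j=(I-w_jw_j^\top)\,\Xi w'_j,\qquad v(x)=(I-h(x)h(x)^\top)\,\Xi h'(x).
\]
Replace $w_j$ and $h$ by the normalizations of $w_j+tu_j$ and $h+tv$. For fixed $\Xi$, the cosines become $s+ts^{(1)}+t^2s^{(2)}+O(t^3)$, uniformly in $x$, where
\[
s^{(1)}_j=\ip{u_j}h+\ip{w_j}v,\qquad s^{(2)}_j=\ip{u_j}v-\tfrac12\big(\|u_j\|^2+\|v\|^2\big)s_j.
\]
The coefficient of $t^2$ in the loss is nonnegative, and $\nabla^2\Psi\preceq\operatorname{diag}(q)$. Therefore
\[
\E\ip r{s^{(2)}}\le\frac\gamma2\,\E\sum_jq_j\big(s^{(1)}_j\big)^2.
\]
Now average over $\Xi$. Each $s^{(1)}_j$ is a sum of two centered Gaussians of variance at most one, so the right side becomes at most $2\gamma$. The product of the two tangent projections has trace $d-2+s_j^2$, so
\[
\E_\Xi\,s^{(2)}_j=(d-2+s_j^2)s'_j-(d-1)s_j=(d-1)(s'_j-s_j)-(1-s_j^2)s'_j.
\]
Hence $(d-1)\E\ip r{s'-s}\le2\gamma+\E\|r\|_1\le2\gamma+2$.
\end{proof}

\begin{lemma}\label{lem:compare}
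Consider a model with optimal biases. Let $z'=ts'-b'$, where $s'\in\Sc$, $b'\in\R^K$ and $0\le t<\gamma$. Then
\[
\exc\le\sqrt2\,\Lambda\le\sqrt2\,\frac{f(z')-f(z)+\gamma\delta}{\gamma-t}.
\]
\end{lemma}
\begin{proof}
Since $q_{\hat y}\ge q_{y^\star}$ and $(e_{y^\star}-e_{\hat y})/\sqrt2\in\Sc$,
\[
\exc=\E[p_{y^\star}-p_{\hat y}]\le\E\ip r{e_{y^\star}-e_{\hat y}}\le\sqrt2\,\Lambda.
\]
By \eqref{eq:bias}, the biases drop out of \eqref{eq:convex}. Thus
\[
f(z')-f(z)\ge\gamma\,\E\ip rs-t\,\E\ip r{s'}\ge\gamma(\Lambda-\delta)-t\Lambda.\qedhere
\]
\end{proof}

All our lower bounds use the following symmetry. Split $[K]$ into $N\ge2$ blocks of size $B\ge1$, and let $\Gamma$ be the group of permutations that preserve this partition. It acts on $\R^K$ by permuting coordinates. Call a distribution \emph{block-symmetric} if:
\begin{itemize}
\item $X$ is uniform on a finite set on which $\Gamma$ acts transitively;
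\item $p(\sigma x)=\sigma p(x)$ for all $\sigma\in\Gamma$;
\item $p(x)$ has a zero entry.
\end{itemize}
Such a distribution is balanced. Let $P_1$ be the orthogonal projection onto vectors that are constant on blocks and sum to zero. Let $P_2$ be the orthogonal projection onto vectors that sum to zero on each block. Their ranks are $d_1=N-1$ and $d_2=K-N$, and their diagonal entries are $d_i/K$. When $B=1$, the index $2$ is omitted.

If a matrix commutes with $\Gamma$, its $(j,k)$ entry depends only on whether $j,k$ are equal, distinct in one block, or in different blocks. It is therefore a linear combination of $\one\one^\top$, $P_1$ and $P_2$.

\begin{lemma}\label{lem:sym}
A block-symmetric distribution has an optimal model. Every optimal model satisfies the following, for every input $x$.

(1) $r(\sigma x)=\sigma r(x)$ for all $\sigma\in\Gamma$, and $\sum_jq_j(x)=1$.

(2) $\Lambda^2=K\max_i\|P_ir(x)\|^2/d_i>0$.

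(3) $WW^\top=\sum_ig_iP_i$ with $g_i\ge0$ and $\sum_ig_id_i=K$. If $g_i>0$, then $i$ attains the maximum in (2).

(4) $h=W^\top r/\Lambda$, the vector $b$ is constant, and
\[
P_iz=\frac{\gamma g_i}\Lambda P_ir,\qquad \|P_iz\|^2=\frac{\gamma^2g_i^2d_i}K\le\frac{\gamma^2K}{d_i},\qquad
\V=\sum_{i:\,g_i>0}g_i\frac{\ip{P_iz}p^2}{\|P_iz\|^2}.
\]

(5) If $g_2=0$, then $w_j$ is constant on each block, and $h(\sigma x)=h(x)$ whenever $\sigma$ maps every block to itself.
\end{lemma}
\begin{proof}
In dimension $K+1$, the pair $(W,h)$ ranges over a compact set. The loss is coercive in $b$, modulo constants for CE. So an optimal model exists.

The feasible score functions form a convex set, and $\Psi$ is strictly convex, modulo multiples of $\one$ for CE. Hence all optimal models have the same $q$. The group $\Gamma$ maps optimal models to optimal models, so $q$ and $r$ are equivariant. Then $\sum_jr_j(x)$ does not depend on $x$, and it vanishes by \eqref{eq:bias}. This proves (1).

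The matrix $M=\E rr^\top$ commutes with $\Gamma$ and annihilates $\one$. Taking traces against $P_i$ gives
\[
M=\sum_i\frac{\|P_ir\|^2}{d_i}P_i.
\]
Its largest eigenvalue $\lambda$ is positive, because $r_j<0$ where $p_j=0$. For any $W',h'$ made of unit vectors,
\begin{equation}\label{eq:cs}
\E\ip r{W'h'}\le\big(\E\|W'^\top r\|^2\big)^{1/2}=\big(\tr MW'W'^\top\big)^{1/2}\le\sqrt{K\lambda}.
\end{equation}
Equality holds for $W'=\sqrt{K/d_i}\,P_i$ and $h'=P_ir/\|P_ir\|$, with $i$ a maximizing index. This proves (2).

An optimal model has $\delta=0$, so it also attains equality in \eqref{eq:cs}. Hence $h=W^\top r/\Lambda$, and the range of $G=WW^\top$ lies in the top eigenspace of $M$. In particular $G\one=0$, $GM=\lambda G$, and
\[
z=\gamma Gr/\Lambda-b.
\]
The centered version of $z$ is determined by $q$ and is equivariant. Its expectation is thus a $\Gamma$-invariant vector of sum zero, which must vanish. Since $\E r=0$, the vector $b$ is constant. It follows that $Gr$ is equivariant, so $\lambda G=\E[Gr\,r^\top]$ commutes with $\Gamma$. With $\tr G=K$, this proves (3) and the formulas for $P_iz$.

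For $\V$, we have $\bar h=0$ and $\bar h_k=K\,\E[p_kh]=(K/\Lambda)W^\top Qe_k$, where
\[
Q=\E rp^\top=\sum_i\frac{\ip{P_ir}p}{d_i}P_i.
\]
Therefore $\V=(K/\Lambda^2)\tr(QGQ)=(K/\Lambda^2)\sum_ig_i\ip{P_ir}p^2/d_i$. When $g_i>0$, we have $\Lambda^2d_i/K=\|P_ir\|^2$, and $P_iz$ is a positive multiple of $P_ir$. This proves (4).

Finally, $g_2=0$ gives $W=P_1W$. Since $P_1\sigma=P_1$ for the permutations in (5), that part follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}\label{sec:pf1}

For both losses,
\begin{equation}\label{eq:sandwich}
\Psi_\ce(z)\le\Psi(z)\le\sum_j\e^{z_j}.
\end{equation}
The first inequality gives $f(z)\ge H(Y\mid X)\ge0$. Take $t=0$ and $z'_j=\log\Pr(Y=j)$ in Lemma~\ref{lem:compare}. The second inequality gives $f(z')\le1+H(Y)$. Hence
\[
\exc\le\sqrt2\,\Big(\frac{1+H(Y)}\gamma+\delta\Big),
\]
and Lemma~\ref{lem:delta} gives both parts.\qed

\begin{remark}\label{rem:kl}
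The model need not approximate $p$. Let $p(X)$ be uniform on a uniformly random half of the classes, and put $\tilde p=p-\one/K$. The largest eigenvalue of $\E\tilde p\tilde p^\top$ is $1/(K(K-1))$. Use $\Psi_\ce(z)\ge\log K+\ip{\one}z/K$, and apply \eqref{eq:cs} to $\tilde p$. Every model then satisfies
\[
f_\ce-H(Y\mid X)\ge\log2-\E\ip{\tilde p}z\ge\log2-\gamma/\sqrt{K-1}.
\]
\end{remark}

\subsection{Proof of Theorems~\ref{thm:minimax} and~\ref{thm:conflict}}\label{sec:pf2}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:minimax}]
Suppose that $z'$ differs from a fixed vector by a function of Euclidean norm at most $\gamma/2$. For an optimal model, Lemma~\ref{lem:compare} with $t=\gamma/2$ gives
\begin{equation}\label{eq:half}
\exc\le\frac{2\sqrt2}\gamma\big(f(z')-f(z)\big).
\end{equation}
We use the inequality $\log(1+a)\le\sqrt a$ for $a\ge0$.

First let $\tau=4/\gamma^2$ and $z'_j=\log\frac{p_j+\tau}{1+K\tau}$. Up to a constant, $z'_j$ equals $\log(1+p_j/\tau)$, and this vector has norm at most $\tau^{-1/2}=\gamma/2$. By \eqref{eq:sandwich}, $f(z')\le1+\log(1+K\tau)+H(Y\mid X)$. Hence
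\[
\exc\le\frac{2\sqrt2}\gamma\big(1+\log(1+4K/\gamma^2)\big).
\]
With $\exc\le1$, this proves the upper bounds for all $\gamma\le4\sqrt K$.

For $\gamma>4\sqrt K$, put $u=\gamma/(4\sqrt K)-1>0$ and $\tau=\e^{-u}/K$. Define
\[
v_j=\log(1+p_j/\tau),\qquad v'_j=\log\frac{1+\tau}{1+\tau-p_j}.
\]
We have $0\le v_j\le u+\sqrt{Kp_j}$. By convexity in $p_j$, we also have $0\le v'_j\le p_j\log(1+1/\tau)\le p_j(u+\sqrt K)$. So $v$ and $v'$ both have norm at most $(u+1)\sqrt K=\gamma/4$.

For CE take $z'=v$, whose softmax is $(p_j+\tau)/(1+K\tau)$. For BCE take $z'_j=v_j+v'_j+\log\frac\tau{1+\tau}$, whose sigmoid is $(p_j+\tau)/(1+2\tau)$. The loss of $z'$ exceeds the infimum over all score functions by at most $\log(1+K\tau)$ for CE and $K\log(1+2\tau)$ for BCE. Both are at most $2\e^{-u}$, and \eqref{eq:half} completes the proof.
\end{proof}

\textbf{The hard distribution.}\quad
Take blocks of size $B=2$, and let $k'$ be the other class in the block of $k$. Fix an integer $1\le m\le K/8$ and a number $0<\kappa\le1$, and put $\varepsilon=\kappa/(160\sqrt m)$. The input $x=(k,S)$ is uniform over all pairs in which $k\in[K]$ and $S$ is a union of $m$ blocks not containing $k$. Set
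\[
p_k=\frac{19}{40}+\frac\varepsilon2,\qquad p_{k'}=\frac{19}{40}-\frac\varepsilon2,\qquad p_j=\frac1{40m}\quad(j\in S).
\]
The remaining $n_0=K-2m-2\ge K/2$ classes have $p_j=0$. This distribution is block-symmetric, and $y^\star(k,S)=k$.

By Lemma~\ref{lem:sym}(1), the vector $q(x)$ of an optimal model takes one value $q_S$ on $S$ and one value $q_0$ on the $n_0$ remaining classes. Denote the corresponding scores by $z_S$ and $z_0$.

\begin{lemma}\label{lem:hard}
Consider an optimal model for this distribution.

(1) If $g_2=0$, then every classifier that is a function of $h(X)$ has excess error at least $\varepsilon/2$.

(2) If $g_2>0$, then $\|r\|\le\varepsilon$ and $\frac1{80m}\le q_S\le\frac1{20m}$. Moreover $t=z_S-z_0$ satisfies
\[
t\ge\log\frac K{2\kappa m},\qquad mt^2\le\|P_1z\|^2\le4\gamma^2.
\]
\end{lemma}
\begin{proof}
(1) By Lemma~\ref{lem:sym}(5), the inputs $(k,S)$ and $(k',S)$ have the same feature and receive the same label $j$. For every $j$, the two values of $p_{y^\star}-p_j$ at these inputs sum to at least $\varepsilon$.

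(2) By Lemma~\ref{lem:sym}(4), $z_k-z_{k'}$ is a positive multiple of $r_k-r_{k'}$. So $q_k-q_{k'}$ and $r_k-r_{k'}$ have the same sign. Their sum is $\varepsilon$, which gives $0\le r_k-r_{k'}\le\varepsilon$. The vector $P_2r$ is supported on $\{k,k'\}$, so $\|P_2r\|^2\le\varepsilon^2/2$. Since $g_2>0$ and $d_1<d_2$, Lemma~\ref{lem:sym}(3) gives $\|P_1r\|\le\|P_2r\|$. Hence $\|r\|\le\varepsilon$.

On $S$ this implies $|r_j|\le\varepsilon/\sqrt{2m}\le1/(160m)$, which gives the bounds on $q_S$. Since $r$ sums to zero,
\[
n_0q_0=\sum_{j\in S\cup\{k,k'\}}r_j\le\sqrt{2m+2}\,\varepsilon\le\frac\kappa{80}.
\]
So $q_0\le\kappa/(40K)$ and $q_S/q_0\ge K/(2\kappa m)>1$. The bound on $t$ follows from \eqref{eq:ratio}.

The vector $P_1z$ takes two values differing by $t$ on sets of sizes $2m$ and $n_0\ge2m$. Therefore
\[
\|P_1z\|^2\ge\frac{2mn_0}{2m+n_0}\,t^2\ge mt^2.
\]
Finally, $\|P_1z\|^2\le\gamma^2K/d_1\le4\gamma^2$ by Lemma~\ref{lem:sym}(4).
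\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:minimax}]
By Lemma~\ref{lem:hard}, the excess error is at least $\kappa/(320\sqrt m)$ whenever
\begin{equation}\label{eq:tune}
2\gamma<\sqrt m\,\log\frac K{2\kappa m}.
\end{equation}
For $1\le\gamma\le\sqrt K$, take
\[
L=8+\log(K/\gamma^2),\qquad m=\lceil4\gamma^2/L^2\rceil,\qquad\kappa=\e^{-8}/4.
\]
Then $m\le\gamma^2/16+1$, so $m\le K/8$ and $m<2\gamma^2$. Thus $\log\frac K{2\kappa m}>L$, and \eqref{eq:tune} holds. Also $1/\sqrt m\ge\frac13\min\{1,L/\gamma\}$ and $L\ge\log(\e+K/\gamma^2)$. This gives the claimed bound. For $\gamma<1$, the parameters chosen for $\gamma=1$ still satisfy \eqref{eq:tune}, and they give a constant excess error.

For $\gamma\ge\sqrt K$, take $m=\lfloor K/8\rfloor\ge K/16$ and $\kappa=\e^{-8\gamma/\sqrt K}$. The right side of \eqref{eq:tune} is then at least $\frac{\sqrt K}4\big(\log4+8\gamma/\sqrt K\big)>2\gamma$.
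\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conflict}]
Use the hard distribution with the given $m$ and with $\kappa=1$.

(1) Assign the vertices of a centered regular simplex to the $N\ge240$ blocks. Let $w_k$ be the vertex of the block of $k$, and set $h(k,S)=w_k$ and $b=0$. Then
\[
\bar h_k=\Big(\frac{19}{20}-\frac1{20(N-1)}\Big)w_k,
\]
so $\V>0.9$. Perturb the $w_k$ slightly to distinct unit vectors, keeping $h(k,S)=w_k$. Then $\V>0.9$ still holds, and $\hat y(k,S)=k$.

(2) If $g_2=0$, Lemma~\ref{lem:hard}(1) gives the bound on $\exc$. Suppose that $g_2>0$. Since $\|r\|\le\varepsilon\le1/160$, both $q_k$ and $q_{k'}$ lie in $[1/4,3/4]$. By \eqref{eq:ratio} and Lemma~\ref{lem:hard}(2), for $j\in\{k,k'\}$,
\[
0\le z_j-z_S\le\log(240m)\le\log\frac K{2m}\le t.
\]
So all scores lie in an interval of length $2t$, and every entry of $P_1z$ has absolute value at most $2t$. It follows that
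\[
\frac{\ip{P_1z}p^2}{\|P_1z\|^2}\le\frac{4t^2}{mt^2}=\frac4m,\qquad
\frac{\ip{P_2z}p^2}{\|P_2z\|^2}\le\|P_2p\|^2=\frac{\varepsilon^2}2.
\]
We have $g_1\le K/d_1\le4$ and $g_2\le K/d_2=2$. Lemma~\ref{lem:sym}(4) gives $\V\le16/m+\varepsilon^2\le17/m$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:lower} and~\ref{thm:upper} and Corollary~\ref{cor:window}}\label{sec:pf3}

We compare a model with ideal scores of margin $t\in\R$. Let $z^{t,y}=te_y+c_t\one$, where $c_t$ minimizes $\ell(te_y+c\one,y)$ over $c$. For CE we take $c_t=0$. Let $\varphi(t)=\ell(z^{t,y},y)$.

The entries of $\nabla\Psi(z^{t,y})$ sum to one. They equal $Ra$ at $y$ and $a$ elsewhere, where $a=1/(R+K-1)$. The condition that the scores differ by $t$ determines $R=R(t)>0$:
\begin{equation}\label{eq:R}
R=\e^t\quad\text{for CE},\qquad R(R+K-2)=(K-1)\e^t\quad\text{for BCE}.
\end{equation}
Differentiating, and using the optimality of $c_t$, gives
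\begin{equation}\label{eq:phi}
-\varphi'(t)=1-Ra=\frac{K-1}{R+K-1}.
\end{equation}

\begin{lemma}\label{lem:stable}
Let the distribution belong to $\mathcal P(K,\eta)$. For a model, put $\bar w=\frac1K\sum_jw_j$ and $A=\E\ip{w_Y-\bar w}{h(X)}$.

(1) For $t\ge0$, the score function $x\mapsto z^{t,y^\star(x)}$ belongs to $t(1-1/K)\Sc+\R^K$ and has loss at most $\varphi(t)+\eta t$. Hence $f^\star\le\varphi(t)+\eta t$ for $0\le t\le\tg$.

(2) $A\le\sqrt\V\le1$ and $f(z)\ge\varphi(\tg A)$.

(3) $f(z)\ge\varphi(\tg)+\dfrac{(\sqrt R-1)^2}{2(R+K-1)}\,\err$, where $R=R(\tg)$.
\end{lemma}
\begin{proof}
(1) Let $v_1,\dots,v_K$ be the unit vertices of a centered regular simplex. Then $t(1-1/K)\ip{v_j}{v_y}$ is the $j$th entry of $te_y-(t/K)\one$. This gives the membership. The loss on a sample is $\varphi(t)$ if $Y=y^\star(X)$, and $\varphi(t)+t$ otherwise.

(2) We have $A=\frac1K\sum_k\ip{w_k-\bar w}{\bar h_k-\bar h}\le\sqrt\V$ by Cauchy--Schwarz. Let
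\[
D(z,z')=\Psi(z)-\Psi(z')-\ip{\nabla\Psi(z')}{z-z'}\ge0.
\]
The gradient of $\ell(\cdot,y)$ at $z^{t,y}$ is $-Ka(e_y-\one/K)$. Since $Y$ is uniform, the biases cancel and $\E\ip{e_Y-\one/K}{z(X)}=\gamma A$. Expanding the loss around $z^{t,Y}$ gives the identity
\begin{equation}\label{eq:identity}
f(z)=\varphi(t)+(K-1)a\,(t-\tg A)+\E D\big(z(X),z^{t,Y}\big).
\end{equation}
Now take $t=\tg A$.

(3) Take $t=\tg$ in \eqref{eq:identity}. The middle term is nonnegative because $A\le1$. Write $q'=\nabla\Psi(z')$. Then $D(z,z')$ is a Kullback--Leibler divergence for CE, and a sum of Bernoulli divergences for BCE. The Hellinger lower bound gives $D(z,z')\ge\sum_j(\sqrt{q_j}-\sqrt{q'_j})^2$ in both cases. If $\hat y\ne y$, then $q_{\hat y}\ge q_y$, so
\[
D(z,z^{\tg,y})\ge\big(\sqrt{Ra}-\sqrt{q_y}\big)^2+\big(\sqrt{q_{\hat y}}-\sqrt a\big)^2\ge\frac a2\big(\sqrt R-1\big)^2.\qedhere
\]
\end{proof}

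\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(1) Let $u=R(\tg)-1>0$ and $U=\e^{\tg}-1\ge\tg$. Parts (1) and (3) of Lemma~\ref{lem:stable} give
\[
\err\le2(\eta\tg+\Delta)\frac{(u+K)(\sqrt{1+u}+1)^2}{u^2}\le8(\eta\tg+\Delta)\Big(1+\frac1u\Big)\Big(1+\frac Ku\Big).
\]
By \eqref{eq:R}, $U=u$ for CE and $U=u(u+K)/(K-1)$ for BCE. In both cases $u\ge\min\{K,U/4\}$. Hence $1+1/u\le2+4/\tg$ and $1+K/u\le2+4K/U$. The claim follows because $\gamma\le\tg\le2\gamma$.

(2) Let $X$ be uniform on $[K]$. Given $X=x$, let $Y=x$ with probability $1-\eta$, and otherwise let $Y$ be uniform on the other classes in the block of $x$. This distribution is block-symmetric and has Bayes error $\eta$.

Fix an optimal model and an input $x$. Let $j\ne x$ lie in the block of $x$, and let $l$ lie outside it. By Lemma~\ref{lem:sym}(1), $r(x)=\zeta_1P_1e_x+\zeta_2P_2e_x$, where
\[
\zeta_2=r_x-r_j,\qquad \zeta_1-\zeta_2=B(r_j-r_l).
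\]
By Lemma~\ref{lem:sym}(2), $\Lambda=\max\{|\zeta_1|,|\zeta_2|\}$.

Suppose that $g_2>0$. Then $|\zeta_2|=\Lambda$, and $q_x-q_j$ has the sign of $\zeta_2$. Their sum is $p_x-p_j\ge0$, so $\zeta_2=\Lambda$ and $q_x>q_j$. Since $\zeta_1\le\zeta_2$, we get $r_j\le r_l$, that is,
\begin{equation}\label{eq:need}
q_j-q_l\ge\frac\eta{B-1}.
\end{equation}
Thus $q_l$ is the smallest entry of $q$, and $q_l\le1/K$. On the other hand, Lemma~\ref{lem:sym} gives
\[
z_j-z_l=\frac{\gamma(g_1\zeta_1-g_2\zeta_2)}{B\Lambda}\le\frac{\gamma g_1}B\le\frac{\gamma N}{N-1}.
\]
By \eqref{eq:ratio}, $q_j-q_l\le(\e^{\gamma N/(N-1)}-1)/K$. Under \eqref{eq:merge}, this contradicts \eqref{eq:need}.

So $g_2=0$, and Lemma~\ref{lem:sym}(5) shows that $w_j$ and $h$ are constant on blocks. Given the block of $X$, the label is uniform on that block, so $\err\ge1-1/B$. Each class has a single feature vector and $\bar h=0$, so $\V=1$.
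\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(1) Let $T=\min\{\tg,\gamma_\mu\}$ and $\xi=T-\tg A$. Since $\sqrt\V\ge A=(1-\xi/T)\,T/\tg$, it suffices to prove
\begin{equation}\label{eq:goal}
\xi/T\le C\eta+C\log\gamma_\mu/\gamma_\mu.
\end{equation}
We may assume that $\xi>0$. Lemma~\ref{lem:stable} and the assumption on $\Delta$ give
\[
\varphi(T-\xi)-\varphi(T)\le\eta T+\Delta\le2\eta T.
\]
By \eqref{eq:R}, $R=\e^t$ for CE and $R^2\le(K-1)\e^t$ for BCE. In both cases, $t\le\gamma_\mu$ implies $(K-1)/R\ge\frac12\eta\,\e^{(\gamma_\mu-t)/2}$. Then \eqref{eq:phi} gives
\[
-\varphi'(t)\ge\tfrac14\min\big\{1,\eta\,\e^{(\gamma_\mu-t)/2}\big\}.
\]
Integrating over $[T-\xi,T-\xi/2]$ yields
\[
\xi\min\big\{1,\eta\,\e^{(\gamma_\mu-T)/2+\xi/4}\big\}\le16\eta T.
\]
If the minimum is $1$, then $\xi/T\le16\eta$. Otherwise $\xi\e^{\xi/4}\le16T\e^{-(\gamma_\mu-T)/2}$, and there are two cases.
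\begin{itemize}
\item If $T\le\gamma_\mu/2$, then $\xi/T\le16\e^{-\gamma_\mu/4}\le64/\gamma_\mu$.
\item If $T>\gamma_\mu/2$, use $\e^{\xi/4}-1\le\frac\xi4\e^{\xi/4}\le4T$. This gives $\xi/T\le8\log(1+4\gamma_\mu)/\gamma_\mu$.
\end{itemize}
Since $\gamma_\mu\ge\log8>2$, each case implies \eqref{eq:goal}.

(2) Let $X=(k,l)$ be uniform over ordered pairs of distinct classes. Set $p_k=1-\eta$ and $p_l=0$, and set $p_j=\eta/(K-2)$ for the other $j$. This distribution is block-symmetric with $B=1$, and it has Bayes error $\eta$.

For an optimal model, Lemma~\ref{lem:sym} shows that $v=P_1z=\gamma Wh$ is a positive multiple of $r$. It also gives $\|v\|^2=\gamma^2g_1$, and hence $\V=\ip vp^2/\gamma^2$. For any $i,j$, both $q_i-q_j$ and $r_i-r_j$ have the sign of $v_i-v_j$. So does their sum $p_i-p_j$. Thus $v$ is ordered exactly as $p$. This gives $\hat y=k$ and $\exc=0$. Since $v$ sums to zero, it also gives $0\le\ip vp\le v_k$ and $v_k>0$.

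From $v_k>0$ we get $r_k>0$, that is, $q_k<1-\eta$. Let $j\notin\{k,l\}$. Since $q_k+(K-2)q_j+q_l=1$ and $q_l<q_j$, we have $q_j>\eta/K$. Therefore
\[
v_k-v_j=\log\frac{q_k}{q_j}\le\gamma_\ce\quad\text{for CE},\qquad
v_k-v_j\le\log\frac{q_k}{(1-q_k)q_j}\le\gamma_\bce\quad\text{for BCE}.
\]
Using $\sum_iv_i=0$ and $|v_l|\le\gamma$, we obtain
\[
(K-1)v_k=(K-2)(v_k-v_j)-v_l\le(K-2)\gamma_\mu+\gamma.
\]
Since $\frac{K-2}{K-1}\le\frac{K-1}K$, it follows that $\sqrt\V\le v_k/\gamma\le\gamma_\mu/\tg+1/(K-1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
(1) If $\beta>1-\alpha$, Theorem~\ref{thm:lower}(1) bounds the error by $O\big((K^{-\alpha}+K^{1-\alpha-\beta})\log K\big)$, which tends to zero. If $\beta<1-\alpha$, then \eqref{eq:merge} holds for every fixed power of two $B\ge2$ and all large $K$. So $\liminf\,\sup\err\ge1-1/B$ for every such $B$. The limits of $\inf\V$ follow from Theorem~\ref{thm:upper} and $\V\le1$, because $\gamma_\ce=(1+\alpha)\log K$ and $\gamma_\bce=(1+2\alpha)\log K$.

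(2) The bound on $\V$ follows from Theorem~\ref{thm:upper}(1). For the excess error, note that
\[
\varphi_\ce(t)\le(K-1)\e^{-t},\qquad
\varphi_\bce(t)\le\min_c\big(\e^{-t-c}+(K-1)\e^c\big)=2\sqrt{K-1}\,\e^{-t/2}.
\]
So $\varphi(\gamma_\mu)\le2\eta$. Apply Lemma~\ref{lem:compare} to the score function of Lemma~\ref{lem:stable}(1) with margin $\gamma_\mu$. Since $\gamma_\mu>2$ and $K\ge4$,
\[
\exc\le\sqrt2\,\frac{\eta(2+\gamma_\mu)}{(1-1/K)\sqrt\eta\,\gamma_\mu}\le4\sqrt\eta.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem[Alcala et al.(2026)]{alcala} Alcala, J., Andreeva, R., Kobzar, V.A., Mixon, D.G., Na, S., Sule, S., Xie, Y. (2026). Neural collapse in the orthoplex regime. arXiv:2603.20587.

\bibitem[Dud\'ik et al.(2007)]{dudik} Dud\'ik, M., Phillips, S.J., Schapire, R.E. (2007). Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. \emph{JMLR}, 8.

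\bibitem[Gopalan et al.(2023)]{gopalan} Gopalan, P., Hu, L., Kim, M.P., Reingold, O., Wieder, U. (2023). Loss minimization through the lens of outcome indistinguishability. \emph{ITCS}.

\bibitem[Guo et al.(2024)]{guo} Guo, L., et al. (2024). Cross entropy versus label smoothing: A neural collapse perspective. arXiv:2402.03979.

\bibitem[Jiang et al.(2023)]{jiang} Jiang, J., Zhou, J., Wang, P., Qu, Q., Mixon, D., You, C., Zhu, Z. (2023). Generalized neural collapse for a large number of classes. arXiv:2310.05351.

\bibitem[Kornblith et al.(2021)]{kornblith} Kornblith, S., Chen, T., Lee, H., Norouzi, M. (2021). Why do better loss functions lead to less transferable features? \emph{NeurIPS}.

\bibitem[Li et al.(2026a)]{li2026a} Li, Q., Xiao, H., Shen, L., Fan, W., Jia, X., Huang, Y. (2026a). Comparing classification and feature learning by analyzing their loss functions in normalized spaces with different scale factors. arXiv:2611.07741.

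\bibitem[Li et al.(2026b)]{li2026b} Li, Q., Xiao, H., Shen, L., Huang, Y. (2026b). Neural collapse on imbalanced datasets and open-set scenario. arXiv:2611.07753.

\bibitem[Lu and Steinerberger(2022)]{lu} Lu, J., Steinerberger, S. (2022). Neural collapse under cross-entropy loss. \emph{Applied and Computational Harmonic Analysis}, 59, 224--241.

\bibitem[Mao et al.(2023)]{mao} Mao, A., Mohri, M., Zhong, Y. (2023). Cross-entropy loss functions: Theoretical analysis and applications. \emph{ICML}.

\bibitem[Masarczyk et al.(2025)]{masarczyk} Masarczyk, W., Ostaszewski, M., Cheng, T.S., Trzci\'nski, T., Lucchi, A., Pascanu, R. (2025). Unpacking softmax: How temperature drives representation collapse, compression, and generalization. arXiv:2506.01562.

\bibitem[Mei et al.(2017)]{mei} Mei, S., Misiakiewicz, T., Montanari, A., Oliveira, R.I. (2017). Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. \emph{COLT}.

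\bibitem[Papyan et al.(2020)]{papyan} Papyan, V., Han, X.Y., Donoho, D.L. (2020). Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS}, 117(40), 24652--24663.

\bibitem[Srebro and Shraibman(2005)]{srebro} Srebro, N., Shraibman, A. (2005). Rank, trace-norm and max-norm. \emph{COLT}.

\bibitem[Tewari and Bartlett(2007)]{tewari} Tewari, A., Bartlett, P.L. (2007). On the consistency of multiclass classification methods. \emph{JMLR}, 8.

\bibitem[F.~Wang et al.(2017)]{normface} Wang, F., Xiang, X., Cheng, J., Yuille, A.L. (2017). NormFace: $L_2$ hypersphere embedding for face verification. \emph{ACM Multimedia}.

\bibitem[H.~Wang et al.(2018)]{cosface} Wang, H., et al. (2018). CosFace: Large margin cosine loss for deep face recognition. \emph{CVPR}.

\bibitem[Wen et al.(2022)]{sphereface2} Wen, Y., Liu, W., Weller, A., Raj, B., Singh, R. (2022). SphereFace2: Binary classification is all you need for deep face recognition. \emph{ICLR}.

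\bibitem[Yaras et al.(2022)]{yaras} Yaras, C., Wang, P., Zhu, Z., Balzano, L., Qu, Q. (2022). Neural collapse with normalized features: A geometric analysis over the Riemannian manifold. \emph{NeurIPS}.

\bibitem[Zhang(2004)]{zhang} Zhang, T. (2004). Statistical analysis of some multi-category large margin classification methods. \emph{JMLR}, 5.

\bibitem[Zhao et al.(2024)]{zhao} Zhao, Y., Behnia, T., Vakilian, V., Thrampoulidis, C. (2024). Implicit geometry of next-token prediction: From language sparsity patterns to model representations. \emph{COLM}.
\end{thebibliography}

\end{document}
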